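\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\begin{document}
\title{A Short Proof of the Rassouli--Clerckx Upper Bound for the Amplitude-Constrained Scalar AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the upper bound of Rassouli and Clerckx on the capacity of the amplitude-constrained scalar AWGN channel, at every SNR. The output entropy is bounded directly, and the key inequality, previously obtained from a case analysis with four derivatives, follows from a single first derivative.
\end{abstract}
\begin{IEEEkeywords}
Amplitude constraint, capacity, maximum entropy, superadditivity
\end{IEEEkeywords}

\section{Introduction}
Smith \cite{Smith} proved that the scalar Gaussian channel with a bounded input has a unique optimal input distribution, and that this distribution has finite support. In general, the support has to be found numerically, which motivates bounds in closed form.

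Such a bound was obtained in \cite{McKellips} by estimating the entropy of the output. It was sharpened in \cite{Thangaraj} through the dual expression for capacity, with a test density that has a flat center and Gaussian tails. Rassouli and Clerckx \cite{Rassouli} improved both bounds by also optimizing the variance of the tails. In this paper, their theorem is proved in a simpler way. We return to the output entropy, so that there are no test-density parameters to optimize. We also observe that their key inequality holds because a certain function is $u$ times an increasing function of $u$.

Section \ref{prelim} fixes the notation and recalls the earlier bounds. The theorem is stated and proved in section \ref{results}. Section \ref{comparison} relates the proof to the earlier ones, and section \ref{conclusion} concludes. The appendix checks the decimal constant in the statement.

\section{Preliminaries}\label{prelim}
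Let $Y=X+N$, where $N\sim\mathcal{N}(0,1)$ is independent of $X$. For an amplitude $A>0$, write $P=A^2$ and
\begin{equation}\label{cap}
C=\sup_{|X|\leq A}I(X;Y).
\end{equation}
Here $I(X;Y)=h(Y)-\frac12\log(2\pi e)$, where $h$ is the differential entropy.\footnote{Logarithms are natural. Every density below is bounded and has a finite second moment, so all the entropies are finite.} We use the two standard maximum-entropy bounds \cite{Cover}. A density on an interval of length $\ell$ has entropy at most $\log\ell$, and a density with second moment $s$ has entropy at most $\frac12\log(2\pi es)$.

As in \cite{Thangaraj} and \cite{Rassouli}, let
\begin{align*}
\psi(u)&=\frac{e^{-u^2/2}}{\sqrt{2\pi}},\qquad Q(u)=\int_u^\infty\psi(t)\,dt,\\
g(u)&=u^2Q(u)-u\psi(u),\\
H(p)&=-p\log p-(1-p)\log(1-p).
\end{align*}
Since $\psi'(t)=-t\psi(t)$, integration by parts gives
\begin{equation}\label{moment}
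\int_u^\infty(t-u)^2\psi(t)\,dt=Q(u)+g(u).
\end{equation}
We also use the abbreviations
\begin{align*}
a&=\sqrt{\frac{2P}{\pi e}}=\frac{2A}{\sqrt{2\pi e}},\\
\beta&=\frac12-Q(2A),\qquad p_*=\frac12+Q(2A).
\end{align*}
Together, the bounds of \cite{McKellips} and \cite{Thangaraj} state that $C\leq\min\{R(P),\frac12\log(1+P)\}$, where
\begin{equation}\label{R}
R(P)=\begin{cases}\log(1+a)&P\geq6.303\text{ dB}\\ \beta\log a+H(\beta)&\text{otherwise.}\end{cases}
\end{equation}
Neither bound is assumed in what follows.

\section{Main results}\label{results}
\textbf{Theorem} (Rassouli and Clerckx \cite{Rassouli})\textbf{.} For every $P>0$, the capacity in (\ref{cap}) satisfies
\begin{equation}\label{main}
C\leq\min\left\{R(P)+W(P),\ \frac12\log(1+P)\right\},
\end{equation}
where $R(P)$ is given by (\ref{R}),
\begin{equation}\label{W}
W(P)=\frac{p_*}{2}\left(\log\sigma^2+\frac1{\sigma^2}-1\right)+\frac{g(2A)}{2\sigma^2},
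\end{equation}
and $\sigma^2=1+g(2A)/p_*$.

\begin{proof}
Fix an input with $|X|\leq A$. The second bound in (\ref{main}) follows from $\mathbb{E}[Y^2]\leq1+P$. For the first, let
\begin{equation*}
p=\Pr\{|Y|>A\},\qquad s=\mathbb{E}\left[(|Y|-A)^2\,\middle|\,|Y|>A\right],
\end{equation*}
so that $0<p<1$ and $s>0$. Splitting the entropy integral at $\pm A$ gives
\begin{align*}
h(Y)=H(p)&+(1-p)\,h\bigl(Y\bigm||Y|\leq A\bigr)\\
&+p\,h\bigl(Y\bigm||Y|>A\bigr).
\end{align*}
The first conditional entropy is at most $\log 2A$. For the second, translate each of the two tails by $A$ towards the origin. The tails do not overlap, so the entropy is unchanged, and the resulting density has second moment $s$. This entropy is therefore at most $\frac12\log(2\pi es)$. Subtracting $\frac12\log(2\pi e)$, we get
\begin{equation}\label{split}
I(X;Y)\leq\underbrace{H(p)+(1-p)\log a}_{r(p)}+\frac p2\log s.
\end{equation}
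We show that the two terms are at most $R(P)$ and $W(P)$, respectively.

\medskip
\textbf{Lemma.} We have $p\leq p_*$ and $p(s-1)\leq g(2A)$.
\begin{proof}
Conditioning on $X$ and applying (\ref{moment}) to each tail,
\begin{align*}
p&=\mathbb{E}[Q(A-X)+Q(A+X)],\\
p(s-1)&=\mathbb{E}[g(A-X)+g(A+X)].
\end{align*}
The even function $Q(A-x)+Q(A+x)$ has derivative $\psi(A-x)-\psi(A+x)\geq0$ on $[0,A]$ and equals $p_*$ at $x=A$. Hence $p\leq p_*$.

Next, $g(u)=uk(u)$, where $k(u)=uQ(u)-\psi(u)$ is increasing because $k'(u)=Q(u)$. Since $0\leq A\pm X\leq2A$,
\begin{align}
&g(A-X)+g(A+X)\nonumber\\
&\quad\leq(A-X)k(2A)+(A+X)k(2A)=g(2A).\label{key}
\end{align}
Taking expectations proves the second claim.
\end{proof}

Since $0<p/p_*\leq1$, Bernoulli's inequality and the lemma give
\begin{equation*}
0<s^{p/p_*}\leq1+\frac{p}{p_*}(s-1)\leq\sigma^2.
\end{equation*}
Therefore
\begin{equation*}
\frac p2\log s\leq\frac{p_*}2\log\sigma^2=W(P),
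\end{equation*}
where the equality is (\ref{W}) with $g(2A)=p_*(\sigma^2-1)$ substituted.

Finally, $r'(p)=\log\frac{1-p}{ap}$, so $r$ increases up to $p=1/(1+a)$, where it attains its maximum $\log(1+a)$. This gives $r(p)\leq R(P)$ for $P\geq6.303$ dB. For smaller $P$, we have
\begin{equation}\label{threshold}
p_*\leq\frac1{1+a},
\end{equation}
as checked in the appendix. Then $p\leq p_*$ yields $r(p)\leq r(p_*)=R(P)$. Taking the supremum over inputs in (\ref{split}) proves the theorem.
\end{proof}

\section{Comparison with earlier proofs}\label{comparison}
The pointwise inequality (\ref{key}) is the lemma on which the improvement in \cite{Rassouli} rests, and its proof takes up the appendix of that paper. There, the range $A\geq1$ is handled with upper and lower estimates of $Q$. The range $A\leq1$ is handled by finding the sign of the fourth derivative of $g$ and working down through the third, second and first derivatives of $g(A-x)+g(A+x)$. Here the identity $k'=Q$ covers all $A$ at once. The underlying principle, that $g$ is superadditive whenever $g(u)/u$ is increasing, is classical (see, e.g., \cite{Bruckner}).

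The proof in \cite{Rassouli} also evaluates a relative entropy for a two-parameter family of test densities and bounds the resulting min-max problem, taking the optimization over one parameter from \cite{Thangaraj}. These steps are replaced by (\ref{split}), Bernoulli's inequality and the sign of $r'$.

Several ingredients come from the earlier papers. Bounding $h(Y)$ is the approach of \cite{McKellips}, and (\ref{split}) is the maximum-entropy counterpart of the test densities in \cite{Thangaraj} and \cite{Rassouli}. The integral (\ref{moment}), the monotonicity of $Q(A-x)+Q(A+x)$ and the condition (\ref{threshold}) all appear in \cite{Thangaraj}. The earlier proofs need (\ref{threshold}) as well, and rely on a range of validity stated numerically in \cite{Thangaraj}. Our appendix reduces it to an evaluation at one point.

\section{Conclusion}\label{conclusion}
The bound of Rassouli and Clerckx was derived from the two standard maximum-entropy bounds and the monotonicity of $g(u)/u$. The proof also explains its form. The quantities $p_*$ and $\sigma^2$ are the values of $p$ and $s$ for the input $X=A$, that is, the probability and the conditional mean square of an overshoot beyond $[-A,A]$. The correction to the earlier bounds is simply $W(P)=\frac{p_*}{2}\log\sigma^2$.

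\appendices
\section{The constant $6.303$ dB}
Put $t=2A$, so that $\beta=\int_0^t\psi(u)\,du$ and $a=t/\sqrt{2\pi e}$. Since $p_*=1-\beta$, condition (\ref{threshold}) is equivalent to $1/\beta-1/a\leq1$. Jensen's inequality for the exponential gives $\beta\geq te^{-t^2/6}/\sqrt{2\pi}$, and hence
\begin{align*}
\frac{d}{dt}\left(\frac1\beta-\frac1a\right)&=\frac{\sqrt{2\pi e}}{t^2}-\frac{\psi(t)}{\beta^2}\\
&\geq\frac{\sqrt{2\pi}}{t^2}\left(\sqrt e-e^{-t^2/6}\right)>0.
\end{align*}
As $P<10^{0.6303}$ implies $t<4.1322$, it suffices to check $t=4.1322$. At this point $Q(t)\leq\psi(t)/t<2\cdot10^{-5}$, so $1/\beta<2.0001$. Also $\sqrt{2\pi e}>4.1327$, so $1/a>1.0001$. This proves (\ref{threshold}).

\begin{thebibliography}{9}
\bibitem{Smith}
J.~G. Smith, ``The information capacity of amplitude- and variance-constrained scalar Gaussian channels,'' \emph{Inform. Contr.}, vol.~18, no.~3, pp. 203--219, 1971.
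\bibitem{McKellips}
A.~McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2004, p.~348.
\bibitem{Thangaraj}
A.~Thangaraj, G.~Kramer, and G.~B\"ocherer, ``Capacity bounds for discrete-time, amplitude-constrained, additive white Gaussian noise channels,'' arXiv:1511.08742, Nov. 2015.
\bibitem{Rassouli}
B.~Rassouli and B.~Clerckx, ``An upper bound for the capacity of amplitude-constrained scalar AWGN channel,'' arXiv:1605.01211, May 2016.
\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{Bruckner}
A.~M. Bruckner and E.~Ostrow, ``Some function classes related to the class of convex functions,'' \emph{Pacific J. Math.}, vol.~12, pp. 1203--1215, 1962.
\end{thebibliography}
\end{document}
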